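# Data-Driven Linear Quadratic Regulator with Robustness Guarantees from a Dimension-Free Uncertainty Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller learned from noisy data is usually certified on a set that contains the true plant, and the radius of such a set grows with the dimension. This paper shows that the set need not contain the plant. The setting is a linear system with Gaussian process noise of known covariance, least squares with regressors independent of the noise, and a gain chosen independently of the estimation error. The worst case over stable dynamic perturbations of size $2+\sqrt3+\sqrt{2\log(1/\delta)}$ standard errors then certifies stability and bounds any given continuous convex closed-loop criterion with probability $1-\delta$. This holds for every plant and every dimension, without asymptotics. The guarantee extends to a single trajectory through a causal estimator, at the price of a crude prior bound and a computable addition to the radius. For the linear quadratic regulator (LQR), the certificate has a closed form and a vanishing gap. With independent regressors, it also selects the weight of a regularized one-shot design. The data requirement of this design is set by the number of inputs, the settling time and mean-square loop gain of a comparator, and the logarithm of the dimension.

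**Keywords:** Direct data-driven control, linear quadratic regulator, robustness, suboptimality gap.

## 1 Introduction

Data-driven LQR methods either identify a model and apply certainty equivalence (CE) [4], or express the closed loop directly through the data [2,3]. Their statistical performance has been studied closely [4,10]. Before a gain is deployed, however, one needs a certificate: a statement computed from the data which, whatever the plant is, is rarely false.

The finite-sample certificates in [5–9] bound the whole estimation error, or the whole noise record, and then require robustness on the resulting set. For $n$ states and $m$ inputs, a spectral-norm confidence ball has a radius of about $\sqrt n+\sqrt{n+m}$ standard errors. A $\chi^2$ ellipsoid has a radius of about $\sqrt{n(n+m)}$. Every additional state makes the certificate more expensive, even if it hardly affects the closed loop.

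Esmzad and Modares [1] seek a one-shot design that is robust by construction and needs neither such a set nor tuning. They treat the noise in the data as multiplicative noise, which adds a trace term to the Bellman inequality. That inequality describes a system whose model error is redrawn at each step. The actual error is drawn once, and the gain depends on it, so the inequality does not certify the true plant (Remark 1). This leaves the question of how much robustness must really be imposed.

This paper shows that, up to an additive constant, it is the amount needed for one scalar parameter. Assume Gaussian noise of known covariance and regressors independent of that noise. The results are as follows.

1. For a gain independent of the estimation error, a ball of dynamic perturbations with a dimension-free radius certifies stability and any given continuous convex closed-loop criterion (Theorem 1). Selecting among $L$ such gains replaces $\delta$ by $\delta/L$. A version holds for one trajectory with arbitrary causal inputs, given a crude bound on the plant (Theorem 2).
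2. The LQR certificate succeeds once the peak Frobenius norm of a closed-loop map is below a constant over the square root of a logarithm (Theorem 3). No valid test succeeds reliably if this norm is large at a real frequency, or at a frequency where it is spread over enough singular values (Theorem 4).
3. The regularizer of [1], with its weight selected by the certificate from a suitable list, finds and certifies a gain that competes with any sufficiently well-excited stabilizing comparator (Theorem 5). No stabilizing gain is needed in advance.

Several earlier ideas are related. Sets smaller than confidence regions are known to suffice in robust optimization, under concavity in the uncertain parameter or asymptotically [11,12]. Here the stable plants do not form a convex set, and the guarantee is uniform in finite samples. Lemma 3 is a relative of the $\chi^2$ bound for the subset Anderson–Rubin test [13]. The idea of confining a martingale to a level set is taken from Klartag [14], who treats holomorphic functions under complex Gaussian measure. For real noise an Itô term remains, and the main step below is to cancel it with a small stable perturbation of the plant. The causal estimator follows the approach of [16,21], and the splitting of one estimate into two follows [17]. Dimension-free regret bounds, given an initial stabilizing controller, appear in [15].

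Section 2 gives the model-based formulation and Section 3 the data-based one. Section 4 proves the robustness guarantee. Section 5 studies the suboptimality gap and the one-shot design. Section 6 works out an example, and Section 7 concludes.

**Notations and Definitions.** The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The superscript $T$ means transposition without conjugation, and $*$ means conjugate transposition. Transfer matrices $F(\zeta)=\sum_kF_k\zeta^k$ are written in the delay variable. The real rational ones with no poles in $|\zeta|\le1$ form the space $\mathcal R$, with
$$\|F\|_\infty=\max_{|\zeta|=1}\|F(\zeta)\|,\qquad \|F\|_2^2=\sum_k\|F_k\|_F^2 .$$
The letters $c$ and $C$ denote positive universal constants, and $\delta\in(0,1)$. A standard Gaussian matrix $Z$ has independent real $\mathcal N(0,1)$ entries. If $d$ is 1-Lipschitz for $\|\cdot\|_F$, then [20]
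$$\mathbb P\big(d(Z)\ge \mathbb E\,d(Z)+t\big)\le e^{-t^2/2}.\tag{1}$$

## 2 Model-Based LQR Formulation

### 2.1 Problem Statement

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k=\Theta z_k+w_k,\tag{2}$$
where $\Theta=[A\ \ B]$, $z_k=(x_k,u_k)\in\mathbb R^p$ and $p=n+m$.

**Assumption 1.** The $w_k$ are independent $\mathcal N(0,W)$ vectors, and $W\succ0$ is known.

The pair $(A,B)$ is arbitrary and need not be stabilizable. For $u_k=Kx_k$, put $\bar K=[I;K]$ and $H=\operatorname{diag}(Q,R)\succ0$. For $\gamma\in(0,1]$, define
$$J(K)=\operatorname{Tr}(P_KW),\qquad P_K=\sum_{k\ge0}\gamma^k\big((\Theta\bar K)^k\big)^T\bar K^TH\bar K(\Theta\bar K)^k,$$
with $J(K)=\infty$ if the series diverges. For $\gamma<1$, the discounted cost from $x_0=0$ is $\frac{\gamma}{1-\gamma}J(K)$. For $\gamma=1$, $J(K)$ is the average cost, and it is finite exactly when $K$ is stabilizing.

**Problem 1.** From one batch of data, compute a gain $K$ and a bound $\bar J\in(0,\infty]$, as small as possible, such that $\mathbb P(J(K)\le\bar J)\ge1-\delta$ for every $\Theta$.

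### 2.2 Perturbed Closed Loops

Fix $K$ and a $p\times p$ matrix $S\succ0$, which will be supplied by the data. For $\Delta\in\mathcal R^{n\times p}$, define
$$\Theta_\Delta=\Theta+W^{1/2}\Delta S^{1/2},\qquad F_\Delta=W^{-1/2}(I-\zeta\Theta_\Delta\bar K).$$
Call $\Delta$ *admissible* if $F_\Delta(\zeta)$ is invertible for all $|\zeta|\le1$, that is, if $K$ stabilizes $\Theta_\Delta$. Otherwise call it *destabilizing*. For admissible $\Delta$, put
$$\Phi_\Delta=\bar KF_\Delta^{-1},\qquad M_\Delta=\zeta S^{1/2}\Phi_\Delta,\qquad J_\Delta=\|H^{1/2}\Phi_\Delta\|_2^2 .$$
The matrix $\Phi_\Delta$ is the *response* of $K$ on $\Theta_\Delta$. The margin is $b(\Delta)=1/\|M_\Delta\|_\infty$, with $b(\Delta)=0$ for destabilizing $\Delta$.

From now on $\gamma=1$, so that $J(K)=J_0$. The discounted statements follow by multiplying $\Theta$ and its estimate by $\sqrt\gamma$, and $S$ by $\gamma$. Stability of the unscaled plant is then tested separately, as in Theorem 2(ii).

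The next lemma is standard [5,18].

**Lemma 1.** Let $\Delta$ be admissible and $E\in\mathcal R^{n\times p}$. If $\|E\|_\infty<b(\Delta)$, then $\Delta+E$ is admissible and
$$\Phi_{\Delta+E}=\Phi_\Delta(I-EM_\Delta)^{-1},\qquad J_{\Delta+E}\le \frac{J_\Delta}{(1-\|E\|_\infty\|M_\Delta\|_\infty)^2}.\tag{3}$$
Some $E$ with $\|E\|_\infty=b(\Delta)$ makes $\Delta+E$ destabilizing. Hence $b$ is the distance to the destabilizing set, and it is 1-Lipschitz.

**Proof.** The identity $F_{\Delta+E}=(I-EM_\Delta)F_\Delta$ gives (3). Choose $|\zeta_0|=1$ and unit vectors with $M_\Delta(\zeta_0)v=u/b(\Delta)$, real if $\zeta_0=\pm1$. Interpolate each entry of $v$ and of $u^*$ at $\zeta_0$ by a real multiple of a stable real all-pass function of degree at most one. Then $E=b(\Delta)vu^*$ has the required norm, and $I-EM_\Delta$ is singular at $\zeta_0$. ∎

For a stabilizing $K$, three sizes of the true closed loop will be used:
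$$\varepsilon=\|M_0\|_\infty,\qquad \kappa=\max_{|\zeta|=1}\|M_0(\zeta)\|_F,\qquad \ell=\|M_0\|_2^2 .$$

## 3 Data-based LQR Formulation

### 3.1 Independent regressors

Collect $N$ regressors in $D_0\in\mathbb R^{p\times N}$, their successor states in $X_1$, and the noise in $\Omega_0$. Thus $X_1=\Theta D_0+\Omega_0$.

**Assumption 2.** The matrix $D_0$ has full row rank and is independent of $\Omega_0$.

Independence holds, for example, when one transition is kept from each of $N$ independent experiments. We treat $D_0$ as fixed. With $S=(D_0D_0^T)^{-1}$, the least-squares estimate is
$$\hat\Theta=X_1D_0^\dagger=\Theta+W^{1/2}ZS^{1/2}=\Theta_Z,\tag{4}$$
where $Z=W^{-1/2}\Omega_0D_0^TS^{1/2}$ is standard Gaussian.

In the direct parameterization $G=D_0^\dagger\bar K$, one has $X_1G=\hat\Theta\bar K$ and $G^TG=\bar K^TS\bar K$. The Bellman inequality of [1] reads
$$P\succeq \bar K^TH\bar K+(X_1G)^TP(X_1G)+\operatorname{Tr}(PW)\,G^TG.\tag{5}$$
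It is the CE inequality for the weight $H+\lambda S$, with $\lambda=\operatorname{Tr}(PW)$. It has a solution $P\succ0$ exactly when $Z$ is admissible and $\|M_Z\|_2^2<1$. Thus $\ell$ is the mean-square loop gain of the multiplicative-noise model, evaluated at the true plant.

**Remark 1.** Take $n=1$, $A=2$, $B=0$, $W=1$ and $S=\sigma^2I$. No gain is stabilizing. Yet $K=-\hat A\hat B^T/\|\hat B\|^2$ makes the estimated closed loop zero, and $\|M_Z\|_2^2=\|M_Z\|_\infty^2\to4/\chi_m^2$ as $\sigma\to0$. For large $m$, inequality (5) is therefore feasible with probability close to one, and the estimated margin is about $\sqrt m/2$. So (5) is not a certificate. The example also shows that no dimension-free radius can be valid for all data-dependent gains.

### 3.2 A single trajectory

Along one trajectory the regressors depend on past noise, and (4) fails. It can be restored, up to a small bias, by weighting the data causally.

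Let the inputs be any causal, possibly randomized, functions of the observations. Fix $S\succ0$ and a pilot model $\Theta_{\rm p}$ before time $0$, for instance from an earlier part of the same trajectory. Put $y_k=S^{1/2}z_k$, $V_0=I$ and
$$g_k=\frac{2V_k^Ty_k}{1+\|y_k\|^2},\qquad V_{k+1}=V_k-y_kg_k^T .$$
Draw an independent standard Gaussian $Z'$ and set
$$\hat\Theta=\Theta_{\rm p}+\Big[\sum_{k<N}(x_{k+1}-\Theta_{\rm p}z_k)g_k^T+W^{1/2}Z'V_N\Big]S^{1/2}.\tag{6}$$

**Lemma 2.** Let Assumption 1 hold, and put $E_{\rm p}=W^{-1/2}(\Theta-\Theta_{\rm p})S^{-1/2}$. The estimate (6) equals $\Theta_{Z-E_{\rm p}V_N}$, where $Z$ is standard Gaussian and independent of everything before time $0$. If the samples split into $q$ consecutive blocks, each satisfying
$$aI\preceq\sum_{k\in\text{block}}y_ky_k^T\preceq\frac{I}{1+\lceil\log_2N\rceil},$$
then $\|V_N\|^2\le(1-a)^q$.

**Proof.** Expansion gives $V_k^TV_k-V_{k+1}^TV_{k+1}=g_kg_k^T$. Hence
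$$\sum_k y_kg_k^T=I-V_N,\qquad \sum_k g_kg_k^T+V_N^TV_N=I.$$
The first identity gives the representation, with $Z=\sum_kW^{-1/2}w_kg_k^T+Z'V_N$.

For a fixed matrix $E$, the variable $\langle E,Z\rangle$ is a sum of conditionally centered Gaussian increments. By the second identity, their conditional variances add up to $\|E\|_F^2$. The associated complex exponential martingale is bounded. It gives $\mathbb E\,e^{i\langle E,Z\rangle}=e^{-\|E\|_F^2/2}$ conditionally on the past.

Consider a block starting at time $j$, whose vectors $y_k$ are the columns of $Y$. For a vector $v$, let $t$ have entries $g_k^Tv$ over the block. The recursion gives $(I+\Gamma)t=2Y^TV_jv$, where $\Gamma$ is the diagonal of $Y^TY$ plus twice its strictly lower part.

Every off-diagonal block of $Y^TY$ has norm at most $\|Y\|^2/2$. Splitting the lower part into dyadic levels gives $\|\Gamma\|\le(1+\lceil\log_2N\rceil)\|Y\|^2\le1$. Therefore $\|t\|^2\ge\|Y^TV_jv\|^2\ge a\|V_jv\|^2$. Finally, $\|V_kv\|^2$ decreases by exactly $\|t\|^2$ over the block. ∎

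**Remark 2.** Suppose that the empirical covariance of $z_k$ is within a factor two of $\Sigma$ on each of $q\ge2\mu(1+\lceil\log_2N\rceil)$ equal blocks. Then $S=\mu(N\Sigma)^{-1}$ gives $\|V_N\|\le e^{-\mu/4}$. A crude bound $\|E_{\rm p}\|\le\beta$, with $\beta>1$, thus yields a bias of at most one when $\mu=4\log\beta$.

## 4 Robustness Guarantees with a Dimension-Free Radius

Estimation noise cannot make an unstable loop look robustly stable.

**Lemma 3.** Let $\Delta$ be destabilizing, $s\ge0$, and $Z$ standard Gaussian. Then
$$\mathbb E\,b(\Delta+sZ)\le s\sqrt2,\qquad \mathbb P\big(b(\Delta+sZ)>sr\big)\le e^{-r^2/2}\quad\text{for } r\ge\sqrt6 .$$

**Proof.** Choose $|\zeta_0|\le1$ and $u\ne0$ with $u^*F_\Delta(\zeta_0)=0$. Note that $\zeta_0\ne0$. Let $\Pi$ be the real orthogonal projection onto the span of $\operatorname{Re}u$ and $\operatorname{Im}u$.

The matrix $F_{\Delta+s(I-\Pi)Z}(\zeta_0)$ is still annihilated by $u^*$. It therefore has a right null vector $v$, which we choose as a function of $(I-\Pi)Z$. Normalize it so that $y=\zeta_0S^{1/2}\bar Kv$ is a unit vector. Then
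$$F_{\Delta+sZ}(\zeta_0)v=-s\Pi Zy .$$
If $\Delta+sZ$ is admissible, it follows that $y=-sM_{\Delta+sZ}(\zeta_0)\Pi Zy$. By the maximum principle, in all cases
$$b(\Delta+sZ)\le s\|\Pi Zy\| .$$

The matrix $\Pi Z$ is independent of $y$. Both $\Pi$ and $\operatorname{Re}(yy^*)$ have rank at most two, and the latter has trace one. Given $y$, the variable $\|\Pi Zy\|^2/2$ is thus stochastically dominated by $a\,e_1+(1-a)e_2$. Here $e_1,e_2$ are independent unit exponential variables and $a\in[\frac12,1]$. This proves the bound on the mean.

Put $t=r^2/2$ and $g(x)=xe^{-t/x}$. The probability that $a\,e_1+(1-a)e_2>t$ equals $\frac{g(a)-g(1-a)}{2a-1}$, which is the average of $g'$ over $[1-a,a]$. For $t\ge3$, $g'$ is convex on $[0,1]$. This average is then at most the average over $[0,1]$, which is $e^{-t}$. ∎

Define
$$r_\delta=2+\sqrt3+\sqrt{2\log(1/\delta)} .$$

**Theorem 1.** Fix any $\Theta$, $K$, $W\succ0$ and $S\succ0$. Let $\varphi:\mathcal R^{p\times n}\to\mathbb R$ be convex and continuous for $\|\cdot\|_\infty$. Put $f(\Delta)=\varphi(\Phi_\Delta)$ for admissible $\Delta$, and $f(\Delta)=\infty$ otherwise. If $Z$ is standard Gaussian, then with probability at least $1-\delta$,
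$$f(0)\le\sup\{f(Z+E):E\in\mathcal R^{n\times p},\ \|E\|_\infty\le r_\delta\}.\tag{7}$$

The left side belongs to the true plant. The right side is determined by $\hat\Theta$ alone.

**Proof.** If $0$ is destabilizing, Lemma 3 and (1) give $b(Z)\le r_\delta$ with probability at least $1-\delta$. The right side of (7) is then infinite.

Assume that $0$ is admissible. Let $\mathcal L$ be a continuous linear functional that is a subgradient of $\varphi$ at $\Phi_0$. For $\eta>0$, let $d_\eta$ be the $\|\cdot\|_\infty$ distance to the set
$$\{\Delta\text{ destabilizing}\}\ \cup\ \{\Delta\text{ admissible}:|\mathcal L(\Phi_\Delta-\Phi_0)|\le\eta\}.$$
On this set, $f\ge f(0)-\eta$. We will prove
$$\mathbb E\,d_\eta(Z)\le2\sqrt{1+\eta}+\sqrt3 .\tag{8}$$
Since $d_\eta$ increases as $\eta$ decreases, (8) implies $\mathbb E\,d_\eta(Z)\le2+\sqrt3$ for every $\eta$. By (1), each event $\{d_\eta(Z)\ge r_\delta\}$ has probability at most $\delta$. These events are nested, so the same is true of their union. Outside the union, (7) holds.

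*Step 1: a random walk.* Let $h=1/q$ for a large integer $q$. Let $\xi_0,\dots,\xi_{q-1}$ be $n\times p$ matrices with independent entries $\pm\sqrt h$, both signs being equally likely. By the central limit theorem in Wasserstein distance, a sum of $k\le q$ of them can be coupled with $\sqrt{kh}\,Z$ at expected distance $o(1)$ as $q\to\infty$, uniformly in $k$. It thus suffices to bound $\mathbb E\,d_\eta(\sum_j\xi_j)$. Constants in $O(\cdot)$ may depend on everything except $q$.

Set $\Delta_0=0$ and $b_j=2\sqrt{1+\eta-jh}$. The walk stops at the first index $\tau$ for which $b(\Delta_\tau)\le b_\tau$ or $\tau=q$.

For $j<\tau$, write $\Phi=\Phi_{\Delta_j}$ and $M=M_{\Delta_j}$. The map $E\mapsto\mathcal L(\Phi EM)$ is a linear functional on real constant matrices. Choose $\psi_j$ with $\|\psi_j\|_F=1$ such that this functional vanishes on the orthogonal complement of $\psi_j$. Define
$$\xi_j^\perp=\xi_j-\langle\psi_j,\xi_j\rangle\psi_j,\qquad \Gamma_j=M^T-\psi_jM\psi_j,\qquad \Delta_{j+1}=\Delta_j+\xi_j^\perp-h\Gamma_j .$$
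No conjugate appears in $\Gamma_j$, so $\Gamma_j\in\mathcal R^{n\times p}$. Also $\|\Gamma_j\|_\infty\le2\|M\|_\infty\le2/b_j$. Since $\sum_{i,l}(e_ie_l^T)M(e_ie_l^T)=M^T$ for the coordinate vectors $e_i,e_l$,
$$\mathbb E[\xi_j^\perp M\xi_j^\perp\mid\xi_0,\dots,\xi_{j-1}]=h\Gamma_j.\tag{9}$$
The second-order effect of all $np$ noise entries is therefore a perturbation whose norm does not involve $n$ or $p$.

*Step 2: the walk conserves $\mathcal L$.* Before time $\tau$, $M$ is uniformly bounded, and so is $\Phi=\zeta^{-1}S^{-1/2}M$. The increments are $O(\sqrt h)$. For large $q$, Lemma 1 shows that $\Delta_{j+1}$ is admissible and
$$\Phi_{\Delta_{j+1}}-\Phi=\Phi\xi_j^\perp M+\Phi\big(\xi_j^\perp M\xi_j^\perp-h\Gamma_j\big)M+O(h^{3/2}).$$
The functional $\mathcal L$ vanishes on the first term. By (9), it maps the second term to a martingale difference of size $O(h)$. Thus $\mathbb E|\mathcal L(\Phi_{\Delta_\tau}-\Phi_0)|^2=O(h)$. Consequently $d_\eta(\Delta_\tau)=0$ outside an event of probability $O(h)$.

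*Step 3: the walk stays close to the noise.* Put
$$Y=\sum_{j<\tau}\langle\psi_j,\xi_j\rangle\psi_j,\qquad \Xi=\sum_{j\ge\tau}\xi_j,\qquad t=h\,\mathbb E\tau .$$
Orthogonality of martingale increments gives $\mathbb E\|Y\|_F^2=t$. Moreover,
$$\Big\|h\sum_{j<\tau}\Gamma_j\Big\|_\infty\le\int_0^{\tau h}\frac{ds}{\sqrt{1+\eta-s}}=b_0-b_\tau .$$
Therefore
$$d_\eta\Big(\sum_j\xi_j\Big)\le\|Y\|_F+b_0-b_\tau+d_\eta(\Delta_\tau+\Xi).$$

If $\tau=q$, the last term vanishes outside the exceptional event of Step 2. That event contributes $o(1)$ to the expectation of the left side, because $d_\eta(\sum_j\xi_j)\le\|\sum_j\xi_j\|_F$ has a bounded second moment.

If $\tau<q$, Lemma 1 provides a destabilizing $\Delta'$ within distance $b_\tau$ of $\Delta_\tau$. The last term is then at most $b_\tau+b(\Delta'+\Xi)$. Given the past, $\Xi$ is a sum of $q-\tau$ fresh increments. By Lemma 3 and the coupling, the conditional mean of $b(\Delta'+\Xi)$ is at most $\sqrt{2(1-\tau h)}+o(1)$.

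Combining both cases and using Jensen's inequality,
$$\mathbb E\,d_\eta\Big(\sum_j\xi_j\Big)\le b_0+\sqrt t+\sqrt{2(1-t)}+o(1)\le2\sqrt{1+\eta}+\sqrt3+o(1).$$
This proves (8). ∎

For the LQR cost, the guarantee takes a closed form. Let $\hat J(K)$ be the cost of $K$ on $\hat\Theta$, and let
$$\hat\varepsilon(K)=\|S^{1/2}\bar K(I-\zeta\hat\Theta\bar K)^{-1}W^{1/2}\|_\infty .$$
If $K$ stabilizes $\hat\Theta$ and $r\hat\varepsilon(K)<1$, define
$$\bar J(K,r)=\frac{\hat J(K)}{(1-r\hat\varepsilon(K))^2}.\tag{10}$$
Otherwise put $\bar J(K,r)=\infty$. Evaluating (10) takes one Lyapunov equation and one $H_\infty$ norm.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $\mathcal K$ be a countable set of gains with positive weights satisfying $\sum_K\pi(K)\le1$. Suppose that the set and the weights are independent of $Z$.

(i) With probability at least $1-\delta$, every $K\in\mathcal K$ satisfies $J(K)\le\bar J(K,r_{\delta\pi(K)})$.

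(ii) Let $\delta\le e^{-3}$. With probability at least $1-\delta$, every $K\in\mathcal K$ with $\bar J\big(K,\sqrt{2\log(1/(\delta\pi(K)))}\big)<\infty$ stabilizes the true plant.

(iii) Without Assumption 2, both statements hold for the estimate (6), provided that $\|E_{\rm p}\|\le\beta$ and every radius is increased by $\beta\|V_N\|$. The set $\mathcal K$ and its weights may be computed from the data before time $0$.

**Proof.** Apply Theorem 1 to $\varphi(\Phi)=\|H^{1/2}\Phi\|_2^2$. Bound the supremum in (7) by (3), and take a union bound over $\mathcal K$. This gives (i). Part (ii) follows from Lemma 3 with $\Delta=0$ and $s=1$. For (iii), Lemma 2 shows that the enlarged ball around $\hat\Theta$ contains the original ball around $\Theta_Z$. ∎

**Remark 3.** The ball in (7) contains the true plant with probability at most $\mathbb P(\chi_p^2\le r_\delta^2)^n$, which tends rapidly to zero as the dimension grows. The theorem nevertheless covers the $H_2$, $H_\infty$ and discounted criteria, and the cost from any fixed initial state. Any robust analysis condition that is valid for stable linear time-invariant perturbations can be used with this radius.

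**Remark 4.** The dependence on $\delta$ is already necessary for one state. Take $A=1$, $K=0$, $W=1$ and $S=\sigma^2I$. Then $b(Z)\to\max(-Z_{11},0)$ as $\sigma\to0$. Any radius valid for all plants is therefore at least the $(1-\delta)$-quantile of $\mathcal N(0,1)$. The ratio of this quantile to $r_\delta$ tends to one as $\delta\to0$.

## 5 Suboptimality Gap

Assumptions 1 and 2 are in force throughout this section. Let $Z_t$, $0\le t\le1$, be a standard $n\times p$ Brownian motion with $Z_1=Z$.

### 5.1 Gap of the certificate

**Lemma 4.** Let $U$, $M$, $Y$ be deterministic rational matrices of sizes $q_1\times n$, $p\times n$, $p\times q_2$, with $q_1,q_2\le p$. Suppose that each is a matrix polynomial divided by a scalar polynomial, both of degree at most $2n$, and that each is finite and nonzero on the unit circle. Put $\kappa=\max_{|\xi|=1}\|M(\xi)\|_F$, and let $\Lambda\ge\log(2p/\delta)$.

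If $\kappa\sqrt\Lambda\le c$, the following holds with probability at least $1-\delta$ for all $t\le1$ and $|\xi|=|\zeta|=1$. The matrix $G_t(\xi)=(I-Z_tM(\xi))^{-1}Z_t$ exists, and
$$\|U(\xi)G_t(\xi)Y(\zeta)\|_F\le C\sqrt\Lambda\,\|U(\xi)\|_F\|Y(\zeta)\|_F.\tag{11}$$

**Proof.** First fix $\xi$ and $\zeta$, and rescale so that $\|U\|_F=\|Y\|_F=\kappa$. Put $\mathbf U=[M;U]$, $\mathbf Y=[M\ \ Y]$ and $\mathbf F_t=\mathbf UG_t\mathbf Y$. Itô's formula gives
$$d\mathbf F_t=\mathbf U_t\,(dZ_t+M_t^Tdt)\,\mathbf Y_t,\tag{12}$$
where
$$\mathbf U_t=\mathbf U+\mathbf UG_tM,\qquad \mathbf Y_t=\mathbf Y+MG_t\mathbf Y,\qquad M_t=M+MG_tM.$$
The three added terms are blocks of $\mathbf F_t$.

Stop when $\|\mathbf F_t\|_F=\kappa$. Until then, $\|\mathbf U_t\|_F,\|\mathbf Y_t\|_F\le3\kappa$ and $\|M_t\|_F\le2\kappa$. Also $(I-Z_tM)^{-1}=I+Z_tM_t$ stays finite. The drift in (12) has norm at most $18\kappa^3$, and the martingale part has quadratic variation at most $81\kappa^4$.

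A continuous vector martingale that starts at zero and has quadratic variation at most $v$ exceeds $s\sqrt v$ in norm with probability at most $2e^{-s^2/2}$. This follows from Itô's formula for $\cosh(a\|\cdot\|)$. Outside that event,
$$\|\mathbf F_t\|_F\le9s\kappa^2+18\kappa^3 .$$
For $s=C\sqrt\Lambda$ and small $c$, this is less than $\kappa$, so the process is never stopped. The last block of $\mathbf F_t$ gives (11).

For uniformity, we use Spijker's lemma [19]. It states that a scalar rational function $g$ of degree $d$ without poles on the circle maps the circle to a curve of length at most $2\pi d\max|g|$. Apply it to the entries of $M$, to the functions $U_{ij}\overline{U_{kl}}/\|U\|_F^2$, and to their analogues for $Y$. On the circle, these are rational of degree at most $4n$.

For $a\in(0,1)$, we obtain nets of at most $Cp^5/a$ values of $\xi$ and of $\zeta$. They approximate $M$, $U/\|U\|_F$ and $Y/\|Y\|_F$ within $a$ in Frobenius norm, the last two up to unimodular factors.

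Put $\beta^2=2p^2/\delta$ and $a=(2\beta^2)^{-2}$. By Doob's inequality, $\sup_t\|Z_t\|_F\le\beta$ with probability at least $1-\delta/2$. The number of net pairs is polynomial in $p/\delta$. So $s=C\sqrt\Lambda$ handles all of them with probability at least $1-\delta/2$.

At a net point, $G_t=Z_t+Z_tM_tZ_t$ has norm at most $2\beta^2$. If $\|M'-M\|\le a$, then
$$I-Z_tM'=(I-Z_tM)\big(I-G_t(M'-M)\big)$$
is invertible, and the corresponding $G_t'$ satisfies $\|G_t'-G_t\|\le2$. The normalized left side of (11) therefore changes by at most $3$ off the net. ∎

**Theorem 3.** Let $K$ be stabilizing and independent of $Z$. Suppose that $\Lambda\ge\log(2p/\delta)$ and $\kappa\sqrt\Lambda\le c$, and put $\varepsilon'=\varepsilon+C\kappa^2\sqrt\Lambda\le2\kappa$. With probability at least $1-\delta$,
$$\bar J(K,r)\le J(K)\,e^{8r\varepsilon'}\tag{13}$$
for all $r\ge r_\delta$ with $r\varepsilon'\le\frac12$. The value $r=r_\delta$ satisfies this condition.

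**Proof.** Apply Lemma 4 with $U=M=Y=M_0$ and failure probability $\delta/2$. No zero of $\det(I-Z_tM_0)$ crosses the circle, so every $Z_t$ is admissible. Moreover, $M_t=M_{Z_t}$ satisfies $\|M_t\|_\infty\le\varepsilon'$, and $\|M_t(\zeta)\|_F\le2\kappa$ on the circle.

Put $U_t=H^{1/2}\Phi_{Z_t}$. As in (12), $dU_t=U_t(dZ_t+M_t^Tdt)M_t$. For a constant matrix $E$,
$$\|U_tEM_t\|_2\le\varepsilon'\|E\|_F\|U_t\|_2 .$$
Hence the martingale part of $\log\|U_t\|_2^2$ has quadratic variation at most $4\varepsilon'^2$. Its drift is at most $2\|M_t\|_\infty^2+\max_\zeta\|M_t(\zeta)\|_F^2\le12\kappa^2$. By the exponential martingale inequality, outside a further event of probability $\delta/2$,
$$\log\big(\hat J(K)/J(K)\big)\le12\kappa^2+2\varepsilon'\sqrt{2\log(2/\delta)} .$$
Now (13) follows from $\kappa^2\le\varepsilon'$, $\sqrt{2\log(2/\delta)}\le r$, $r\ge2+\sqrt3$ and $-2\log(1-r\varepsilon')\le(4\log2)\,r\varepsilon'$. Finally, $r_\delta\le C\sqrt\Lambda$, so $r_\delta\varepsilon'\le\frac12$ when $c$ is small. ∎

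**Remark 5.** With a confidence ball, the relative slack in (10) is of order $\sqrt n\,\varepsilon$. For fixed $\delta$, (13) replaces it by $\varepsilon+\kappa^2\sqrt{\log p}$, where $\kappa^2\le n\varepsilon^2$. The slack tends to zero as $S\to0$.

### 5.2 A limit for every certificate

Call a test of a fixed gain $K$ *valid* if it accepts with probability at most $\delta$ on every plant that $K$ does not stabilize.

**Theorem 4.** Let $K$ stabilize $\Theta$. For some $|\zeta|\le1$, put $M=M_0(\zeta)$ and $k=\|M\|_F$. On the plant $\Theta$, every valid test rejects with probability at least

(i) $(1-\delta)^2\sqrt{1-2/k^2}$, if $\zeta$ is real and $k^2>2$;

(ii) $(1-\delta)^2/24$, if $k\ge\max(16,4\|M\|)$.

**Proof.** Let $\Delta$ be a random real constant destabilizing matrix, and let $\Delta'$ be an independent copy. The likelihood ratio of the mixture over $\Theta_\Delta$ with respect to $\Theta$ has second moment $\mathbb E\,e^{\langle\Delta,\Delta'\rangle}$. By Cauchy–Schwarz, the rejection probability on $\Theta$ is at least $(1-\delta)^2/\mathbb E\,e^{\langle\Delta,\Delta'\rangle}$.

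Take a singular value decomposition $M=\sum_js_ja_jb_j^*$. For independent unimodular $\xi_j$, put
$$u=\sum_j\sqrt{s_j}\,\xi_ja_j,\qquad v=\sum_j\sqrt{s_j}\,\xi_jb_j .$$
Then $u^*Mv=k^2$. Any $\Delta$ with $\Delta Mv=v$ is destabilizing.

(i) Use real singular vectors and uniform signs, and set $\Delta=vu^T/k^2$. Then $\langle\Delta,\Delta'\rangle=(\sum_js_j\xi_j\xi_j')^2/k^4$. Comparison with Gaussian moments gives $\mathbb E\,e^{\langle\Delta,\Delta'\rangle}\le(1-2/k^2)^{-1/2}$.

(ii) Use uniform phases, and put $t=u^TMv/k^2$. The arrays $|a_i^Ta_j|^2$ and $|b_i^Tb_j|^2$ have row and column sums at most one. Hence $\mathbb E|t|^2\le2\|M\|^2/k^2\le\frac18$. For the same reason, the sums $\sum_js_j|a_j^Tu|^2$ and $\sum_js_j|b_j^Tv|^2$ have means at most $k^2$.

Condition on the event that $|t|\le\frac12$ and both sums are at most $8k^2$. By Markov's inequality, this event has probability at least $\frac14$. Define
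$$\tilde v=\frac{v-t\bar v}{1-|t|^2},\qquad \Delta=\frac{2\operatorname{Re}(\tilde vu^*)}{k^2}.$$
Then $\Delta Mv=\tilde v+t\bar{\tilde v}=v$, and
$$\langle\Delta,\Delta'\rangle\le16k^{-4}\max\big(|v^*v'|^2,|v^Tv'|^2,|u^Tu'|^2\big).$$
Fix $\xi'$ in the conditioning event, and leave $\xi$ unconditioned. Each of the three products is a sum of independent uniform phases, with squared coefficients adding up to at most $8k^2$. Comparison with complex Gaussian moments bounds each of the three exponential moments by $(1-128/k^2)^{-1}\le2$. Restoring the conditioning on $\xi$ costs a factor of at most four. Thus $\mathbb E\,e^{\langle\Delta,\Delta'\rangle}\le24$. ∎

### 5.3 One-shot design

Draw an independent standard Gaussian $Z'$, and put $\hat\Theta_\pm=\hat\Theta\pm W^{1/2}Z'S^{1/2}$. These two estimates are independent. Each satisfies (4) with $2S$ in place of $S$. In this subsection, $S$ denotes the doubled matrix.

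Fix a list of $L$ weights $\lambda\ge0$, such as a geometric grid. The design has two steps.

1. For each $\lambda$, compute the LQR gain $K_\lambda$ of $\hat\Theta_+$ for the weight $H_\lambda=H+\lambda S$, if it exists. This is (5) with a free regularization weight.
2. Evaluate $\bar J(K_\lambda,r_{\delta/L})$ on $\hat\Theta_-$. Return the smallest value $\bar J$ and the corresponding gain $\hat K$. If there is no candidate, put $\bar J=\infty$.

By Theorem 2, $\mathbb P(J(\hat K)\le\bar J)\ge1-\delta$ for every plant. It remains to show that $\bar J$ is small.

**Definition 1.** A stabilizing gain with true response $\Phi$ *settles in time* $T\ge1$ if, for both $\Sigma=H$ and $\Sigma=S$,
$$\sum_ke^{2k/T}\|\Sigma^{1/2}\Phi_k\|_F^2\le2\sum_k\|\Sigma^{1/2}\Phi_k\|_F^2 .$$
Every stabilizing gain settles in some finite time.

**Theorem 5.** Let $K^\circ$ be any fixed stabilizing gain. Suppose that it settles in time $T$ and has mean-square loop gain $\ell$. Put
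$$\Lambda=\log(2pL/\delta),\qquad \eta=(mT\Lambda\ell)^{1/3}.$$
Suppose that $\eta\le c$ and that the list contains a weight with $\eta\le\lambda\ell/J(K^\circ)\le2\eta$. Then, with probability at least $1-3\delta$, the gain $\hat K$ is stabilizing and
$$J(\hat K)\le\bar J\le(1+C\eta)\,J(K^\circ).$$

**Proof.** Fix that weight. Write $|E|=\|H_\lambda^{1/2}E\|_F$ and $\Theta_t=\Theta_{Z_t}$, where $\Theta_1=\hat\Theta_+$. Let $\Phi^\circ$ and $M^\circ$ belong to $K^\circ$ on the true plant. Let $\Phi_t^\circ=\Phi^\circ(I-Z_tM^\circ)^{-1}$ be its response on $\Theta_t$. Put
$$V^2=J(K^\circ)+\lambda\ell,\qquad \varrho=e^{1/(2T)} .$$
For a constant complex matrix $E$, define
$$\nu_t(E)=\sqrt{2T}\,\big\|H_\lambda^{1/2}\Phi_t^\circ(\varrho\,\cdot)E\big\|_2 .$$

*Step 1: the noise.* For $|\zeta|=1$, let $\mathcal V(\zeta)=\{z=(x,u):x=\zeta\Theta z\}$. This space has dimension $m$, since $K^\circ$ is stabilizing. The orthogonal projection onto $S^{1/2}\mathcal V(\zeta)$ is
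$$\Pi=I-D^*(DD^*)^{-1}D,\qquad D=([I\ \ 0]-\zeta\Theta)S^{-1/2}.$$
On the circle, it is rational of degree at most $2n$, and $\|\Pi\|_F^2=m$.

Definition 1 and Cauchy–Schwarz give $\|M^\circ\|_F^2\le4eT\ell$ on the circle of radius $\varrho$. Apply Lemma 4 with $M=M^\circ(\varrho\,\cdot)$ and $U=H_\lambda^{1/2}\Phi^\circ(\varrho\,\cdot)$, taking in turn $Y=M^\circ(\varrho\,\cdot)$, $Y=M^\circ$ and $Y=\Pi$.

With probability at least $1-\delta$, the following then holds for all $t$. No closed-loop pole of $K^\circ$ on $\Theta_t$ enters $|\zeta|\le\varrho$. Integrating (11) over $\xi$ gives
$$\nu_t(I)\le C\sqrt T\,V,\qquad \nu_t(Z_tY(\zeta))\le C\sqrt{T\Lambda}\,V\|Y(\zeta)\|_F\quad(Y=M^\circ,\ \Pi).$$
Put $\alpha=CV\sqrt{mT\Lambda/\lambda}$. Then $\alpha\le C\eta$, so we may assume $\alpha\le\frac12$. Since $\lambda S\preceq H_\lambda$,
$$2\nu_t(Z_tS^{1/2}E)\le\alpha|E|\tag{14}$$
whenever $E=\Phi^\circ(\zeta)$ or the columns of $E$ lie in $\mathcal V(\zeta)$. In the second case, $E$ may depend on the noise.

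*Step 2: the optimal response.* Let $K_t$ be the LQR gain for $(\Theta_t,H_\lambda)$. It exists and is continuous in $t$, because each $\Theta_t$ is stabilizable. Let $\hat\Phi_t$ be its response on $\Theta_t$. We claim that, for every $E$ and $|\zeta|=1$,
$$|\Phi_t^\circ(\zeta)E|\le\nu_t(E),\qquad |\hat\Phi_t(\zeta)E|\le2\nu_t(E).\tag{15}$$
The first bound follows from Cauchy–Schwarz and $\sum_k\varrho^{-2k}\le2T$.

For the second, the Riccati equation provides $P\succ0$ and a matrix $\Gamma$ with $\Gamma\bar K_t=0$ such that
$$z^*H_\lambda z+(\Theta_tz)^*P(\Theta_tz)=x^*Px+\|\Gamma z\|^2\quad\text{for all }z=(x,u).\tag{16}$$
Sum (16) along the impulse response $\Phi_t^\circ E$, from any time onward. Every tail energy of $\Gamma\Phi_t^\circ E$ is then at most that of $H_\lambda^{1/2}\Phi_t^\circ E$. The same comparison holds with the increasing weights $\varrho^{2k}$. Hence $\|\Gamma\Phi_t^\circ(\zeta)E\|_F\le\nu_t(E)$.

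Each column $z$ of $(\Phi_t^\circ-\hat\Phi_t)(\zeta)E$ satisfies $x=\zeta\Theta_tz$. For such a vector, (16) gives $|z|=\|\Gamma z\|$. Since $\Gamma\hat\Phi_t=0$, we obtain $|(\Phi_t^\circ-\hat\Phi_t)(\zeta)E|\le\nu_t(E)$. This proves (15).

*Step 3: stability.* Suppose that $\Theta\bar K_t$ has an eigenvalue $1/\zeta$ on the unit circle, with eigenvector $x$. Then $z=\bar K_tx$ lies in $\mathcal V(\zeta)$ and satisfies
$$z=-\zeta\hat\Phi_t(\zeta)Z_tS^{1/2}z .$$
By (14) and (15), $|z|\le\alpha|z|$, which is impossible. At $t=0$ the gain stabilizes $\Theta$. By continuity, so does the gain at $t=1$, which is $K_\lambda$.

*Step 4: cost.* Let $\Phi$ be the true response of $K_\lambda$. It satisfies $\Phi=\hat\Phi_1-\zeta\hat\Phi_1Z_1S^{1/2}\Phi$. The columns of $\Phi-\Phi^\circ$ lie in $\mathcal V(\zeta)$. So (14) and (15) give, at each point of the circle,
$$(1-\alpha)|\Phi|\le|\hat\Phi_1|+2\alpha|\Phi^\circ|.\tag{17}$$
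Similarly, $\Phi_1^\circ=\Phi^\circ+\Phi_1^\circ Z_1M^\circ$ gives $|\Phi_1^\circ|\le(1+\alpha)|\Phi^\circ|$. Optimality of $K_\lambda$ on $\Theta_1$ then yields $\|H_\lambda^{1/2}\hat\Phi_1\|_2\le(1+\alpha)V$. Taking the $L^2$ norm of (17),
$$J(K_\lambda)\le\Big(\frac{1+3\alpha}{1-\alpha}\Big)^2V^2\le(1+C\eta)J(K^\circ).$$
Taking the maximum of (17), and using (15) with $E=I$, gives $\sqrt\lambda\,\kappa(K_\lambda)\le C\sqrt T\,V$. Hence $\kappa(K_\lambda)\sqrt\Lambda\le C\eta$.

Theorem 3 now applies to $K_\lambda$ and the independent estimate $\hat\Theta_-$, with $r=r_{\delta/L}\le C\sqrt\Lambda$. With probability at least $1-\delta$, it gives $\bar J\le e^{C\eta}J(K_\lambda)$. Theorem 2 gives $J(\hat K)\le\bar J$ with probability at least $1-\delta$. ∎

**Remark 6.** The design uses neither $K^\circ$ nor $T$. The theorem improves on the requirement $(n+m)\varepsilon^2\le c$ of confidence-ball synthesis [5] when there are few inputs and few slow modes, but not for every plant. Its rate, $N^{-1/3}$ when $S\propto1/N$, is not optimal. Including $\lambda=0$ in the list adds the CE gain, whose excess cost is asymptotically $O(1/N)$ for a fixed controllable plant [4].

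## 6 A Worked Example

The following plant has the spectrum of a discretized reaction–diffusion equation with one unstable mode and one actuator. Let $n\ge2$ and
$$A=\operatorname{diag}\Big(1+\frac1{n^2},\,1-\frac{2^2}{n^2},\,\dots,\,1-\frac{n^2}{n^2}\Big),\qquad B=\frac{e_1}{n^2}.$$
Take $W=Q=I$, $R=1$ and $D_0D_0^T=NI$, and fix $\delta$.

The gain $K^\circ=-2e_1^T$ gives the closed loop $\operatorname{diag}(1-j^2/n^2)$. The columns of $M_0$ are orthogonal and peak at $\zeta=1$. Direct summation gives
$$\varepsilon^2=\frac{5n^4}{N}\le\kappa^2\le\frac{5.1\,n^4}{N},\qquad \ell\le\frac{6n^2}{N}.$$
This gain settles in time $T=2n^2$, because $e^{2/T}\le(1+a^2)/(2a^2)$ for $0<a\le1-n^{-2}$.

*The design of Section 5.3.* Use the powers of two up to $N$ as the list. By Theorem 5, a sample size of order $n^4\log n$ suffices to find a stabilizing gain and certify a cost of at most $2J(K^\circ)$.

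*Any certificate.* If $N\le n^4$, Theorem 4(i) shows that every valid test rejects $K^\circ$ with probability at least $(1-\delta)^2\sqrt{3/5}$.

*Confidence balls.* A spectral-norm ball around $\hat\Theta$ with a deterministic radius and coverage at least $\frac12$ has normalized radius at least $(2-o(1))\sqrt n$. Replacing the second row of $\hat\Theta$ by $[e_2^T\ \ 0]$ produces an unstabilizable plant. The normalized size of this change is at most
$$4\sqrt N/n^2+\|e_2^TZ\|,$$
and $\|e_2^TZ\|=(1+o(1))\sqrt n$ in probability. If $N=o(n^5)$, the ball contains this plant with probability tending to one. No controller can then be certified on the ball. For the $\chi^2$ ellipsoid, whose radius is about $n$, the same happens whenever $N=o(n^6)$.

## 7 Conclusion

Under Gaussian noise of known covariance, a gain that is independent of the estimation error can be certified on a ball of dynamic perturbations whose radius does not depend on the plant dimension. The reason is that the second-order effect of the noise on the closed loop can be cancelled by a small stable perturbation. For independent regressors, the resulting LQR certificate has a vanishing gap, and it turns the regularizer of [1] into a one-shot design with a guarantee on the true plant. For a single trajectory, the certificate remains valid with a computable bias term, but the design theorem has not been proved. Non-Gaussian noise and the optimal rate in Theorem 5 remain open.
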